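# Time-varying correlation networks under frequent jumps in the trends: oracle confidence bands and a fourth-root spacing threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies family-wise error control for time-varying, time-lagged correlation networks when the trends jump frequently. We construct asymptotically exact simultaneous confidence bands whose estimator is equivalent to that of an oracle who knows the trends. With sample size $n$ and bandwidth $b$, it suffices, up to logarithmic factors, that the jumps of each component are $(nb)^{1/4}$ observations apart. For $b\asymp n^{-1/5}$ this allows nearly $n^{4/5}$ jumps, whereas the theorem of Bai and Wu (2023) allows fewer than $n^{1/3}$. A lower bound shows that, at the rate-optimal bandwidth, no method can improve the exponent $1/4$. We also extend uniform width reduction from $O(\log n)$ correlation curves to $\exp(n^c)$ arbitrarily dependent curves, and show that the time-averaged probability of recovering the network tends to one.

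**Keywords:** time-varying correlation network, locally stationary process, change points, cross-fitting, minimax lower bound

## 1 Introduction

Correlation networks record which components of a multivariate series move together, and they are a standard tool in finance and neuroscience. In both fields the connections evolve while the levels of the series shift. A shift that two components share, even approximately, looks like correlation. It is therefore important to know how many shifts a network analysis can tolerate.

Let $\rho_z(t)$, $z=(i,l,k)$, be the lag-$k$ correlation between components $i$ and $l$ at rescaled time $t$. For an index set $\mathbb B$ and given measurable functions $g_z$, the network is obtained by testing simultaneously
$$H_{0,z,t}:\ \rho_z(t)=g_z(t),\qquad z\in\mathbb B,\ t\in(0,1).\tag{1.1}$$

Bai and Wu (2023, Theorem 3.2) control the family-wise error rate (FWER) for (1.1) through difference-based simultaneous confidence bands (SCBs). They allow polynomially many curves and $O(n^\phi)$ jumps. They assume $\phi<2/5$, and their bootstrap condition forces $\phi<1/3$. They also show that the device of Cheng, Peng and Wu (2007) narrows all the bands at once. That statement needs $|\mathbb B|=O(\log n)$ and correlations between different estimators bounded away from one; an extension to a small power of $n$ is mentioned without proof. Li, Bai and Wu (2025) use the same estimator for false discovery rate control, with sub-Weibull tails, polynomial dimension and $\phi<1/5$.

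We replace differencing by a screened estimator and strengthen the theorem of Bai and Wu as follows.

1. **Trends.** The reciprocal segment lengths in a window of $nb$ observations may add up to nearly $\sqrt{nb}$. Each window may thus contain nearly $(nb)^{1/2}$ arbitrarily placed jumps, or nearly $(nb)^{3/4}$ well-spaced ones.
2. **Sharpness.** For $\beta$-smooth correlations, bands of width $n^{-\beta/(2\beta+1)+o(1)}$ exist if and only if the minimal segment length is at least $n^{\beta/(4\beta+2)-o(1)}$.
3. **Efficiency.** The estimator has the oracle variance, which the difference-based estimator in general does not.
4. **Dimension.** FWER control and width reduction hold for $|\mathbb B|\le\exp(n^c)$, with a small $c>0$, and for lags nearly as large as $nb$. The dependence between the curves is unrestricted.
5. **Recovery.** The time-averaged recovery probability tends to $1$. The earlier bound was $1-\alpha$, under a stronger separation condition.

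Difference-based estimation of second-order structure under mean shifts is also studied by Tecuapetla-Gómez and Munk (2017), Cui, Levine and Zhou (2021), Chan (2022), and Liu, Song and Feng (2026). For a single step function with long segments, the trend's contribution to squared lag-$k$ differences is linear in $k$ and can be regressed out (Hao, Niu and Xiao, 2023). For two components whose jumps are $s$ steps apart, the contribution is proportional to $(k-|s|)_+$, so this correction is unavailable. Our lower bound uses such nearly simultaneous jumps. It is related in spirit to the threshold of Wang, Brown, Cai and Levine (2008) for variance estimation under a Hölder mean.

Section 2 describes the procedure, Section 3 states its properties and the lower bound, and Section 4 concludes. Appendix A proves the theorems, and Appendix B proves two auxiliary propositions.

## 2 Main results

Write $|\cdot|$ for the Euclidean norm or the cardinality, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|_q$ for the $\mathcal L^q$ norm. We observe
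$$Y_{j,i}=\mu_i(t_j)+\epsilon_{j,i},\qquad \epsilon_{j,i}=G_i(t_j,\mathcal F_j),\qquad 1\le j\le n,\ 1\le i\le p.$$
Here $t_j=\min(j/n,1)$, $\mathcal F_j=(\dots,\xi_{j-1},\xi_j)$ with i.i.d. $\xi_j$, and $\mathbb EG_i(t,\mathcal F_0)=0$. The same formula defines unobserved errors for $j>n$.

For $z=(i,l,k)$ with $0\le k\le d$, put $z'=(i,i,0)$ and $z''=(l,l,0)$. Let $\mathbb B^+$ consist of all $z,z',z''$ with $z\in\mathbb B$. A bold symbol denotes the corresponding triple, for example $\boldsymbol\gamma_z=(\gamma_z,\gamma_{z'},\gamma_{z''})^\top$. Define
$$\gamma_z(t)=\mathbb E\,G_i(t,\mathcal F_0)G_l(t,\mathcal F_k),\qquad \rho_z(t)=\Phi(\boldsymbol\gamma_z(t)),\qquad \Phi(x_0,x_1,x_2)=x_0/\sqrt{x_1x_2}.$$

Let $b_z$ be deterministic bandwidths with maximum $b$. For a tail index $\nu\ge1$ and a smoothness index $\beta\ge1$, set
$$N=\lceil nb\rceil,\quad \bar\ell=\lfloor N^{1/4}\rfloor,\quad D=n|\mathbb B|,\quad \Lambda=(\log D)^\nu,\quad \beta_0=\lceil\beta\rceil-1.$$

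### 2.1 Screened sample correlation curves

Fix an integer $h$ with $1\le h\le\bar\ell/28$, and let $z=(i,l,k)\in\mathbb B^+$. If $j\le\bar\ell$ or $j+k+\bar\ell>n$, put $X_{z,j}=W_{z,j}=0$. Otherwise define
$$X_{z,j}=\Big(Y_{j,i}-\frac1h\sum_{s=h+1}^{2h}Y_{j-s,i}\Big)\Big(Y_{j+k,l}-\frac1h\sum_{s=h+1}^{2h}Y_{j+k+s,l}\Big).\tag{2.1}$$

This product is biased near a jump. We look for jumps using only the times in
$$\mathcal A_{j,k}=\{s\in\mathbb Z:\ \operatorname{dist}(s,\{j,j+k\}+28h\mathbb Z)>3h\}.$$
This periodic set contains at least half of the residues modulo $28h$. Let $V_i(s,\ell)$ be the average of $Y_{\cdot,i}$ over $\mathcal A_{j,k}\cap(s,s+\ell]$ minus its average over $\mathcal A_{j,k}\cap[s-\ell,s)$. With scales $\mathcal L=\{28h,56h,112h,\dots\}\cap[1,\bar\ell]$, put
$$Q_{z,j}=\Lambda^{-3}\max_{\ell\in\mathcal L}\sqrt\ell\,\max\{|V_i(j,\ell)|,|V_l(j+k,\ell)|\},\qquad W_{z,j}=\min\{1,(2-Q_{z,j})_+\}.\tag{2.2}$$

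Next divide $\{1,\dots,n\}$ into bins of between $N$ and $2N$ consecutive points. On each bin, let $\tilde\gamma_{z,j}$ be the least squares fit to $X_{z,j}$, with weights $W_{z,j}$, by a polynomial in $j$ of degree at most $\beta_0$. Fill in the discarded products by setting
$$\tilde X_{z,j}=W_{z,j}X_{z,j}+(1-W_{z,j})\tilde\gamma_{z,j}.$$

For a kernel $K$ supported in $[-C_K,C_K]$, the estimator is
$$\hat\rho_z(t)=\Phi(\hat{\boldsymbol\gamma}_z(t)),\qquad \hat{\boldsymbol\gamma}_z(t)=\frac1{\sqrt{nb_z}}\sum_{j=1}^n\omega_{z,j}(t)\tilde{\mathbf X}_{z,j},\qquad \omega_{z,j}(t)=\frac{K((t_j-t)/b_z)}{\sqrt{nb_z}}.\tag{2.3}$$
Let $\mathcal T=[C_Kb,1-C_Kb]$. All estimates are computed on the grid $\mathcal T_n=\{t_j\}\cap\mathcal T$ and extended to $\mathcal T$ by their value at the nearest grid point. They may be defined arbitrarily if a fit is singular or an estimated variance is not positive, an event whose probability will tend to zero.

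The *oracle estimator* $\hat\rho^{\rm or}_z$ is (2.3) with $\epsilon_{j,i}\epsilon_{j+k,l}$ in place of $\tilde X_{z,j}$.

**Remark 2.1.** The scan (2.2) is a multiscale statistic in the sense of Dümbgen and Spokoiny (2001). Computing it on separate observations is a form of cross-fitting (Chernozhukov et al., 2018), and centring the two factors of (2.1) on disjoint samples follows Newey and Robins (2018). The purpose of the combination is the following. A jump between segments of length $L\le\bar\ell$ survives the scan only if its squared size is about $1/L$ or less. The bias is then about $L^{-2}$, whereas for differencing it can be $L^{-1}$.

### 2.2 Variance reduction

Following Cheng, Peng and Wu (2007) and Bai and Wu (2023), fix $0<|s|<1$ and $\delta>0$, and let
$$\check K(u)=\frac12\sum_\pm\sum_{j=0}^2A_j(\pm s)K\big(u+(\pm s+1-j)\delta\big),$$
where $A_0(s)=s(s-1)/2$, $A_1(s)=1-s^2$ and $A_2(s)=s(s+1)/2$. These weights interpolate quadratics exactly. For $\beta\le3$, therefore, $\check K$ inherits the moment conditions imposed on $K$ below.

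Put $\kappa=\int K^2$ and $\check\kappa=\int\check K^2$. Since $|\sum_jA_j(s)e^{\mathrm ijx}|^2=1-s^2(1-s^2)(1-\cos x)^2$, Plancherel's identity gives $\check\kappa<\kappa$. When two kernels are compared, $C_K$ is taken large enough for both.

### 2.3 Controlling FWER via the bootstrap

Divide $\{1,\dots,n\}$ into consecutive blocks $I_1,I_2,\dots$ of length $w$, the last possibly shorter. Define
$$\hat S_{z,r}(t)=\sum_{j\in I_r}\omega_{z,j}(t)\,\nabla\Phi(\hat{\boldsymbol\gamma}_z(t))^\top(\tilde{\mathbf X}_{z,j}-\tilde{\boldsymbol\gamma}_{z,j}),\qquad \hat\Gamma_z^2(t)=\sum_r\hat S_{z,r}^2(t).\tag{2.4}$$

**Algorithm 2.1.**

1. Compute (2.1)–(2.4).
2. With independent standard normal $R_r$, let $\hat q$ be the $(1-\alpha)$-quantile, given the data, of $\max_{z\in\mathbb B,t\in\mathcal T_n}|\sum_r\hat S_{z,r}(t)R_r|/\hat\Gamma_z(t)$.
3. Let $\mathcal C_z(t)$ be the closed interval with endpoints $\hat\rho_z(t)\pm\hat q\,\hat\Gamma_z(t)/\sqrt{nb_z}$.
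4. Reject $H_{0,z,t}$ if $g_z(t)\notin\mathcal C_z(t)$. Join $i$ to $l$ at time $t$ if there is a rejection at some lag.

## 3 Theoretical properties

The model may change with $n$, but $\alpha\in(0,1)$, the kernels, and the constants $\nu$, $\beta$, $c_0,C_0>0$ and $\chi\in(0,1)$ are fixed. Our conclusions are consequently uniform over models that satisfy the conditions uniformly.

Let $\delta_q(G_i,s)=\sup_t\|G_i(t,\mathcal F_s)-G_i(t,\mathcal F_s^*)\|_q$ be the physical dependence measure of Wu (2005), where $\mathcal F_s^*$ has $\xi_0$ replaced by an independent copy. Put $\mathbf a_z(t)=\nabla\Phi(\boldsymbol\gamma_z(t))$, and let $\sigma_z^2(t)$ be the long-run variance of
$$\mathbf a_z(t)^\top\big(G_i(t,\mathcal F_j)G_l(t,\mathcal F_{j+k}),\ G_i^2(t,\mathcal F_j),\ G_l^2(t,\mathcal F_j)\big)^\top,\qquad j\in\mathbb Z.$$

**Assumption 3.1.** For all $i$ and all $t,u\in[0,1]$:

- (A1) $\|G_i(t,\mathcal F_0)-G_i(u,\mathcal F_0)\|_2\le C_0|t-u|$.
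- (A2) $\mathbb E\exp(c_0|G_i(t,\mathcal F_0)|^{1/\nu})\le C_0$.
- (A3) $\delta_2(G_i,s)\le C_0\chi^s$ for $s\ge0$.
- (A4) For $z\in\mathbb B^+$, the derivatives of $\gamma_z$ up to order $\beta_0$ are bounded by $C_0$, and the last is $(\beta-\beta_0)$-Hölder with constant $C_0$.
- (A5) $\|G_i(t,\mathcal F_0)\|_2\ge c_0$, and $\sigma_z(t)\ge c_0$ for $z\in\mathbb B$.

With $\nu=1$ and $\beta=3$, (A1)–(A4) correspond to Assumption 3.1 of Bai and Wu, with $\mathcal L^2$ in place of $\mathcal L^{2q}$. Condition (A5) replaces their non-degeneracy condition for the difference-based estimator. It corresponds to the one they use for smooth trends in their Theorem D.1.

**Assumption 3.2.** The kernel is Lipschitz on $\mathbb R$ and supported in $[-C_K,C_K]$, with $\int K=1$ and $\int u^sK(u)\,du=0$ for $1\le s\le\beta_0$. Moreover $\min_zb_z\ge c_0b$.

**Assumption 3.3.** For each $i$ there is an unknown partition $\mathcal S_i$ of $\{1,\dots,n\}$ into intervals, called *segments*. The increment $|\mu_i(t_{j+1})-\mu_i(t_j)|$ is at most $C_0/n$ within a segment and at most $C_0$ between segments.

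We measure the complexity of the trends by
$$H=1+\max_i\ \max_{J}\sum_{S\in\mathcal S_i:\,S\cap J\ne\emptyset}\frac1{|S|},$$
where $J$ ranges over intervals of at most $N$ integers. If no such interval contains more than $M$ jumps of one component, then $H\le M+2$. If all segments have length at least $L$, then $H\le3+N/L^2$.

With $f=(H/\sqrt N)^{1/2}+d/N$, our rate condition is
$$\frac{\Lambda^{12}}h+\Lambda^4h^6f+\frac{\Lambda^{10}(d+\Lambda)}w+\frac{\Lambda^{17}w}N+\Lambda^4b+nb^{2\beta+1}\log D\to0.\tag{3.1}$$
The choices $h=\lceil\Lambda^{13}\rceil$ and $w=\lceil N/\Lambda^{18}\rceil$ use no knowledge of the trends. They satisfy (3.1) whenever
$$\Lambda^{164}\Big(\frac H{\sqrt N}+\frac dN+b\Big)\to0\quad\text{and}\quad nb^{2\beta+1}\log D\to0.\tag{3.2}$$
The powers of $\Lambda$ have not been optimized.

**Theorem 3.1.** Under Assumptions 3.1–3.3 and (3.1),
$$\max_{z\in\mathbb B}\sup_{t\in\mathcal T}\sqrt{nb_z\log D}\,|\hat\rho_z(t)-\hat\rho_z^{\rm or}(t)|\overset p\to0,\qquad \max_{z\in\mathbb B}\sup_{t\in\mathcal T}|\hat\Gamma_z^2(t)-\kappa\sigma_z^2(t)|\overset p\to0.$$
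Furthermore, there is a centred Gaussian vector $Z=(Z_z(t))_{z\in\mathbb B,t\in\mathcal T_n}$ with unit variances, extended to $\mathcal T$ as above, such that uniformly in $x\in\mathbb R$ and nonempty $\mathcal U\subset\mathcal T$,
$$\mathbb P\Big(\max_z\sup_{t\in\mathcal U}\frac{\sqrt{nb_z}\,|\hat\rho_z(t)-\rho_z(t)|}{\hat\Gamma_z(t)}\le x\Big)-\mathbb P\Big(\max_z\sup_{t\in\mathcal U}|Z_z(t)|\le x\Big)\to0.\tag{3.3}$$

Let $\mathcal N(t)$ be the event that all decisions at time $t$ are correct. Let $\mathcal T^*$ be the set of $t\in\mathcal T$ at which every $z\in\mathbb B$ satisfies
$$\rho_z(t)=g_z(t)\qquad\text{or}\qquad|\rho_z(t)-g_z(t)|\ge3\sigma_z(t)\sqrt{\kappa\log D/(nb_z)}.$$

**Theorem 3.2.** Under the conditions of Theorem 3.1, the following hold.

(i) *(Type I error control.)* We have
$$\mathbb P\big(\rho_z(t)\in\mathcal C_z(t)\text{ for all }z\in\mathbb B,\ t\in\mathcal T\big)\to1-\alpha.$$
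Hence the FWER is at most $\alpha+o(1)$ whichever hypotheses are true, and tends to $\alpha$ if all are true.

(ii) *(Uniform width reduction.)* Let $\check K$ be any second kernel satisfying Assumption 3.2, with critical value $\check q$. Then
$$\check q-\hat q=O_{\mathbb P}(1),\qquad \check q/\hat q=1+O_{\mathbb P}\big((\log n)^{-1/2}\big).$$
The ratio of the widths of the two bands tends to $\sqrt{\check\kappa/\kappa}$ in probability, uniformly over $\mathbb B\times\mathcal T$.

(iii) *(Recovery.)* We have
$$\mathbb P\Big(\bigcap_{t\in\mathcal T^*}\mathcal N(t)\Big)\ge1-\alpha-o(1),\qquad \int_{\mathcal T^*}\{1-\mathbb P(\mathcal N(t))\}\,dt\to0.$$

**Remark 3.1.** Let $h_0$ denote the differencing lag of Bai and Wu, which must exceed $d$. They require $nb^4\to\infty$, $nb^6\to0$ and $|\mathbb B|^{1/q}h_0n^\phi=o(b^{1/q}\sqrt{nb})$. These conditions give $\log D\asymp\log n$ and $H/\sqrt N+d/N+b=O(n^{-1/(6q)})$, so they imply (3.2) with $\beta=3$.

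Their separation condition, Assumption 3.5, implies that $\mathcal T^*$ has measure tending to one. Part (iii) then shows that the time-averaged recovery probability tends to one.

For $b\asymp n^{-1/5}$ and $\beta=3$, condition (3.2) simultaneously allows segments of length $n^{1/5+\epsilon}$, lags up to $n^{4/5-\epsilon}$, and $|\mathbb B|\le\exp(n^c)$ for some $c=c(\epsilon,\nu)>0$.

**Remark 3.2.** Take two independent unit-variance white noises as errors, and let $\hat c_s$ be their oracle local cross-covariance at lag $s$. Without trends, the difference-based estimator is asymptotically
$$\hat c_0-(\hat c_{h_0}+\hat c_{-h_0})/2\ \text{ at lag }0,\qquad \hat c_k-\hat c_{k-h_0}+(\hat c_{-h_0}-\hat c_{h_0})/2\ \text{ at lag }0<k<h_0.$$
Its variance is therefore $3/2$ or $5/2$ times that of (2.3).

We next show that the spacing requirement is intrinsic to the problem. Let $p=2$, $\mathbb B=\{(1,2,0)\}$ and $L_*=n^{\beta/(4\beta+2)}$. Let $\mathcal P(L,\rho)$ be the set of laws with the following two properties. The error vectors are independent Gaussian, with unit variances and correlation $\rho(t_j)$. Both trends are step functions bounded by $1$, with all segments of length at least $L$.

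**Theorem 3.3.** For every $\delta>0$ there is $c=c(\beta,\delta)>0$ such that the following holds for large $n$ and all integers $1\le L\le L_*$. There is a function $\rho$ with
$$\rho(1/2)=\varrho:=c\,n^{-\beta/(2\beta+1)}(L_*/L)^{4\beta/(8\beta+3)},$$
for which Assumption 3.1 holds with constants depending only on $\beta$, and every test $\varphi$ satisfies
$$\sup_{\mathcal P(L,0)}\mathbb E\varphi+\sup_{\mathcal P(L,\rho)}\mathbb E(1-\varphi)\ge1-\delta.$$

**Corollary 3.1.** Consider trends whose segments all have length at least $L$.

(i) Suppose $|\mathbb B|\le n^{C_0}$, $d\le\sqrt n$ and $L\ge L_*(\log n)^{82\nu}$. Take $b=n^{-1/(2\beta+1)}/\log n$, and $h,w$ as chosen before (3.2). Under Assumptions 3.1–3.3, Algorithm 2.1 gives asymptotically exact SCBs of maximal width $O_{\mathbb P}(n^{-\beta/(2\beta+1)}\log n)$.

(ii) Suppose $L\le L_*$. Take any band with coverage at least $1-\alpha$ over the two families in Theorem 3.3. Its width at $t=1/2$ is at least $\varrho$ with worst-case probability at least $1-2\alpha-\delta$. If $L\le L_*n^{-\epsilon}$, this width exceeds $n^{-\beta/(2\beta+1)}$ by a power of $n$.

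In (i), $L_*$ equals $(nb)^{1/4}$ up to a logarithmic factor.

## 4 Conclusion and future work

Screening gives exact, oracle-equivalent inference for large time-varying correlation networks under far more jumps than differencing permits. At the rate-optimal bandwidth, its spacing requirement is optimal up to logarithmic factors.

We have not determined those factors, nor the exact minimax rate when $L\ll L_*$. The threshold $\Lambda^3$ and the choices of $h$ and $w$ are conservative and were made for the proofs. Their calibration in finite samples is left open.

## Appendix A Proofs

Throughout, $n$ is large, and $C$ depends only on the fixed constants and the kernels. Components that do not occur in $\mathbb B$ are discarded. A *window* is an interval in $\{1,\dots,n\}$ with at most $CN$ points. "With high probability" (w.h.p.) means on a single event of probability tending to one, for all free indices at once. Put
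$$\varepsilon=\Lambda^4h^{-1/2}+h^3f^{1/2},\qquad \eta=\varepsilon+\Lambda^3\sqrt{(d+\Lambda)/w}+\Lambda^6\sqrt{w/N}+\Lambda^2b.$$
Since $f\ge N^{-1/4}$, condition (3.1) gives $\Lambda^2\eta\to0$, $h^6f\to0$, $h=o(\bar\ell)$, $H\le\sqrt N$ and $d\le w\le N$.

**A bounded, finitely dependent approximation.** Let $m=\lceil C_1\Lambda\rceil$, so that $m\le h$. Define $G^\circ_{i,j}(t)$ by clipping $G_i(t,\mathcal F_j)$ to $[-m,m]$, taking the conditional expectation given $\xi_{j-m+1},\dots,\xi_j$, and centring. This process inherits (A1) and (A3). Its $\mathcal L^2$ distance from $G_i(t,\mathcal F_j)$ is at most $C\exp(-m^{1/\nu}/C)+C\chi^m$. For $C_1$ large, therefore,
$$|G^\circ_{i,j}(t)|\le2m,\qquad\|G^\circ_{i,j}(t)\|_8\le C,\qquad\|G^\circ_{i,j}(t)-G_i(t,\mathcal F_j)\|_2\le D^{-20}.\tag{A.1}$$

Set $\epsilon^\circ_{j,i}=G^\circ_{i,j}(t_j)$ and $e_{z,j}=\epsilon^\circ_{j,i}\epsilon^\circ_{j+k,l}-\mathbb E\epsilon^\circ_{j,i}\epsilon^\circ_{j+k,l}$. Then
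$$\max_{i,\,j\le2n}|\epsilon_{j,i}-\epsilon_{j,i}^\circ|\le D^{-10}\ \text{ w.h.p.},\qquad|\mathbb E\epsilon^\circ_{j,i}\epsilon^\circ_{j+k,l}-\gamma_z(t_j)|\le Cm/n.\tag{A.2}$$
The first bound follows from Markov's inequality. For the second, replacing $t_{j+k}$ by $t_j$ changes the expectation by $O(m/n)$ if $k<m$, and not at all if $k\ge m$. Then use (A.1).

**Concentration.** Suppose that variables $U_j$, with $|U_j|\le B_j$, can be split into $s$ martingale difference sequences. By the Azuma–Hoeffding and Hölder inequalities, their sum is sub-Gaussian with parameter $(s\sum B_j^2)^{1/2}$. In particular, with probability at least $1-2D^{-20}$,
$$\Big|\sum U_j\Big|\le C\Big(s\Lambda\sum B_j^2\Big)^{1/2}.\tag{A.3}$$

The sequence $\epsilon^\circ_{\cdot,i}$ splits into $m$ classes of independent variables. Each $e_{z,j}$ shares innovations with fewer than $6m$ others, so greedy colouring splits $e_{z,\cdot}$ into $6m$ such classes. For a deterministic vector $c$, the sums $\sum c_j\epsilon^\circ_{j,i}$ and $\sum c_je_{z,j}$ are thus sub-Gaussian with parameters $C\Lambda^{3/2}|c|$ and $C\Lambda^{5/2}|c|$. With the same probability as in (A.3), each satisfies its bound in
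$$\Big|\sum c_j\epsilon^\circ_{j,i}\Big|\le C\Lambda^2|c|,\qquad\Big|\sum c_je_{z,j}\Big|\le C\Lambda^3|c|.\tag{A.4}$$
We apply these inequalities to $O(D^{10})$ sums in total, so all the applications hold w.h.p.

**Gaussian tools.** The following results are used for vectors of dimension at most $D$.

- (G1) (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1, rescaled.) Let $U_r$ be at most $n$ independent centred vectors. Suppose each coordinate $a$ satisfies $\sum_r\mathbb EU_{ra}^2=1$, $\sum_r\mathbb EU_{ra}^4\le\delta^2$ and $\mathbb Ee^{|U_{ra}|/\delta}\le2$. Then $\sum_rU_r$ and the centred Gaussian vector with the same covariance give every rectangle probabilities that differ by at most $C(\delta^2\log^7D)^{1/6}$.
- (G2) (Nazarov's inequality; ibid., Lemma A.1.) If $Z$ is centred Gaussian with unit variances, then $\mathbb P(x\le|Z|_\infty\le x+\delta)\le C\delta\sqrt{\log D}$.
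- (G3) Let $Z,Z'$ be two such vectors whose covariances differ entrywise by at most $\delta\le1$. The Kolmogorov distance between $|Z|_\infty$ and $|Z'|_\infty$ is at most $C\delta^{1/3}\log^{2/3}(2D/\delta)$ (Chernozhukov, Chetverikov and Kato, 2013, Lemma 3.1). Their expectations differ by at most $C\sqrt{\delta\log D}$ (Chatterjee, 2005).

**Two propositions.** For a sequence $x$ and a window $J$, define
$$\|x\|_J=\sup\Big(\sum_r\Big|\sum_{j\in J_r}x_j\Big|^2\Big)^{1/2},$$
the supremum being over families of disjoint intervals $J_r\subset J$. This norm is at most $\sum_{j\in J}|x_j|$. Summation by parts within each $J_r$ gives
$$\|(c_jx_j)_j\|_J\le\Big(\max_j|c_j|+\sum_j|c_{j+1}-c_j|\Big)\|x\|_J.\tag{A.5}$$
For $c_j=\omega_{z,j}(t)$, the factor in parentheses is $O(N^{-1/2})$.

**Proposition A.1.** Under the conditions of Theorem 3.1, w.h.p., for all $z\in\mathbb B^+$ and all windows $J$,
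$$\max_j|\tilde\gamma_{z,j}-\gamma_z(t_j)|\le\frac{C\Lambda^3}{\sqrt N},\qquad\big\|(\tilde X_{z,j}-\gamma_z(t_j)-e_{z,j})_j\big\|_J\le C\sqrt N\varepsilon.$$

Let $I_r^-$ be $I_r$ without its last $d+m$ points. Define
$$T_z(t)=\sum_j\omega_{z,j}(t)\mathbf a_z(t)^\top\mathbf e_{z,j},\qquad S_{z,r}(t)=\sum_{j\in I_r^-}\omega_{z,j}(t)\mathbf a_z(t)^\top\mathbf e_{z,j},\qquad S_z(t)=\sum_rS_{z,r}(t).$$
The vectors $(S_{z,r}(t))_{z,t}$ are independent over $r$. For each $(z,t)$, at most $CN/w$ of the $S_{z,r}(t)$ are nonzero. Write $K_{z,t}=b_z^{-1/2}K((\cdot-t)/b_z)\in L^2(\mathbb R)$.

**Proposition A.2.** Under the same conditions, $\sigma_z(u)\le C$. For each $u\in[0,1]$ there is a positive semidefinite matrix $\Omega(u)$, not depending on the kernel, with $\Omega_{zz}(u)=\sigma_z^2(u)+O(1/n)$. Uniformly over $z,y\in\mathbb B$ and $s,t\in\mathcal T_n$ within $Cb$ of $u$,
$$\operatorname{Cov}(S_z(t),S_y(s))=\Omega_{zy}(u)\langle K_{z,t},K_{y,s}\rangle+O(\eta).$$

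### A.1 Proof of Theorem 3.1

**Step 1: linearization.** By (A4) and Assumption 3.2, the kernel average of $\boldsymbol\gamma_z(t_j)$ equals $\boldsymbol\gamma_z(t)+O(b^\beta+1/N)$. Proposition A.1 and (A.5) then give, w.h.p. on the grid,
$$\sqrt{nb_z}\,(\hat{\boldsymbol\gamma}_z(t)-\boldsymbol\gamma_z(t))=\sum_j\omega_{z,j}(t)\mathbf e_{z,j}+O(\varepsilon+\sqrt Nb^\beta)=O(\Lambda^3),\tag{A.6}$$
where the last bound uses (A.4). The quadratic remainder in the expansion of $\Phi$ contributes $O(\Lambda^6/\sqrt N)$ on this scale. By (A.4), also $|T_z(t)-S_z(t)|\le C\Lambda^3\sqrt{(d+m)/w}$. Hence
$$\sqrt{nb_z}\,(\hat\rho_z(t)-\rho_z(t))=S_z(t)+O(\eta+\sqrt Nb^\beta).\tag{A.7}$$
The remainder is $o((\log D)^{-1/2})$. The expansion extends to $\mathcal T$ because $\rho_z$ is Lipschitz. By (A.2) it holds for $\hat\rho^{\rm or}_z$ as well, which proves the first assertion.

**Step 2: estimated covariances.** We pass from $(\hat S_{z,r}(t))_r$ to $(S_{z,r}(t))_r$ in four moves. The errors are measured in the Euclidean norm over $r$.

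- Replacing $\tilde{\boldsymbol\gamma}_{z,j}$ in (2.4) by $\boldsymbol\gamma_z(t_j)$ costs $C\sqrt{N/w}\,\Lambda^3w/N$, by Proposition A.1.
- Replacing $\tilde{\mathbf X}_{z,j}-\boldsymbol\gamma_z(t_j)$ by $\mathbf e_{z,j}$ costs $C\varepsilon$, by Proposition A.1 and (A.5).
- Replacing the estimated gradient by $\mathbf a_z(t)$ costs $C\Lambda^6/\sqrt N$, by (A.4) and (A.6).
- Replacing $I_r$ by $I_r^-$ costs $C\Lambda^3\sqrt{(d+m)/w}$, by (A.4).

The total is $O(\eta)$.

Each $S_{z,r}(t)$ is sub-Gaussian with parameter $C\Lambda^{5/2}\sqrt{w/N}$. Bernstein's inequality for independent sub-exponential variables shows that, w.h.p., $\sum_rS_{z,r}(t)S_{y,r}(s)$ is within $C\Lambda^{11/2}\sqrt{w/N}$ of its mean. The variances are bounded by Proposition A.2. Thus w.h.p.
$$\sum_r\hat S_{z,r}(t)\hat S_{y,r}(s)=\operatorname{Cov}(S_z(t),S_y(s))+O(\eta).\tag{A.8}$$
Together with Proposition A.2, this proves the second assertion.

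**Step 3: Gaussian approximation.** By (A5) and Proposition A.2, $\|S_z(t)\|_2$ is bounded away from zero. Let $Z$ be centred Gaussian with the covariance of $(S_z(t)/\|S_z(t)\|_2)_{z,t}$. The sub-Gaussian bound above verifies (G1) with $\delta^2=C\Lambda^{10}w/N$. The resulting error is $O((\Lambda^{17}w/N)^{1/6})=o(1)$.

In particular, $\max_{z,t}|S_z(t)|=O_{\mathbb P}(\sqrt{\log D})$. By (A.7) and (A.8), the studentized errors differ uniformly from $S_z(t)/\|S_z(t)\|_2$ by
$$O_{\mathbb P}(\eta\sqrt{\log D}+\sqrt Nb^\beta)=o_{\mathbb P}((\log D)^{-1/2}).$$
Now (G1) and (G2) give (3.3). ∎

### A.2 Proof of Theorem 3.2

**Proof of (i).** Define $q_\alpha$ by $\mathbb P(|Z|_\infty>q_\alpha)=\alpha$. Given the data, the bootstrap vector is Gaussian with unit variances. By (A.8) and (G3), for every fixed small $\delta>0$,
$$q_{\alpha+\delta}\le\hat q\le q_{\alpha-\delta}\quad\text{w.h.p.}\tag{A.9}$$
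Combine this with (3.3) and let $\delta\downarrow0$.

**Proof of (ii).** For finitely many vectors $v_a$ in a Hilbert space, let $\mathsf w(v_a)$ be the expected maximum of a centred Gaussian vector with covariances $\langle v_a,v_{a'}\rangle$. Unit vectors $x,x'$ and $\psi,\psi'$ satisfy
$$\|x\otimes\psi-x'\otimes\psi'\|^2-\|x-x'\|^2=\langle x,x'\rangle\,\|\psi-\psi'\|^2.$$
As in the standard proof of Chevet's inequality, we apply the Sudakov–Fernique inequality. Comparing $x_a\otimes\psi_a$ with $x_a\oplus\psi_a$, and $x_a$ with $(x_a\otimes\psi_a)\oplus\psi_a$, gives
$$|\mathsf w(x_a\otimes\psi_a)-\mathsf w(x_a)|\le\mathsf w(\psi_a).\tag{A.10}$$

Divide $\mathcal T_n$ into consecutive cells of $N'=\lceil(2C_K+2)N\rceil$ points, the last possibly shorter. Let $u_c$ be the first point of cell $c$. If two times are at least $N'$ grid steps apart, no block meets both kernel supports. The corresponding coordinates of $Z$ are then independent.

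Choose unit vectors $x_{z,c}$ that are orthogonal for different $c$ and whose Gram matrix within cell $c$ is the correlation matrix of $\Omega(u_c)$. These vectors do not depend on the kernel. For $t$ in cell $c$, define the unit vector
$$\psi_{z,t}(v)=(b/\kappa)^{1/2}K_{z,t}(u_c+bv)\in L^2(\mathbb R).$$
It is a Lipschitz function of the pair $((t-u_c)/b,\ b_z/b)\in[0,C]\times[c_0,1]$. Dudley's entropy bound gives $\mathsf w(\psi_{z,t})\le C$.

For $\iota\in\{0,1\}$, let $M_\iota$ be the maximum of $|Z_z(t)|$ over all $z$ and all cells of parity $\iota$. By Proposition A.2, the covariance of $Z$ on these cells is within $C\eta$ of the Gram matrix of the vectors $x_{z,c}\otimes\psi_{z,t}$. Hence (G3) and (A.10) yield
$$\mathbb EM_\iota=\mathsf w(\pm x_{z,c}:\ z\in\mathbb B,\ c\equiv\iota\bmod2)+O(1).$$
The first term is the same for both kernels.

By the Gaussian Poincaré inequality, $M_0$, $M_1$ and $|Z|_\infty=\max(M_0,M_1)$ have variance at most one. Thus $q_\alpha=\max_\iota\mathbb EM_\iota+O(1)$ for each fixed $\alpha$, and (A.9) gives $\check q-\hat q=O_{\mathbb P}(1)$.

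The vector $Z$ has at least $1/(Cb)$ independent coordinates, and $\log(1/b)\asymp\log n$ by (3.1). So $\hat q\ge\sqrt{\log n}/C$ w.h.p., which gives the bound on $\check q/\hat q$. The statement about widths now follows from Theorem 3.1.

**Proof of (iii).** A union bound gives $\hat q\le\sqrt{2\log(2D/\alpha)}$. Since $2\sqrt2<3$, w.h.p. every band is shorter than the separation in the definition of $\mathcal T^*$. On that event, coverage of all the curves at a time $t\in\mathcal T^*$ implies $\mathcal N(t)$. The first claim follows from (i).

For the second claim, put $\alpha'=(1+\alpha)/2$ and $\pi(t)=\mathbb P(\max_z|Z_z(t)|>q_{\alpha'})$. By (A.9) and (3.3) with $\mathcal U=\{t\}$, we have $1-\mathbb P(\mathcal N(t))\le\pi(t)+o(1)$ uniformly on $\mathcal T^*$.

Along one residue class of grid points modulo $N'$, independence gives $\prod(1-\pi(t))\ge1-\alpha'$. Hence $\sum\pi(t)\le-\log(1-\alpha')$ along that class. Summing over the classes gives $\int_{\mathcal T}\pi(t)\,dt=O(N'/n)=O(b)$. ∎

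### A.3 Proof of Theorem 3.3

We construct two mixtures, one with correlated noise and the other with correlated jump times, and show that they are close.

Fix a smooth $\psi$ supported in $[-1,1]$ with $0\le\psi\le\psi(0)=1$. Put $\rho(t)=\varrho\,\psi((t-1/2)/\varrho^{1/\beta})$ and $\rho_j=\rho(t_j)$. Note that
$$\varrho=c\,(n^3L^4)^{-\beta/(8\beta+3)}\to0,\qquad\varrho L^2\le c.$$
Represent the errors as $(\xi^{(1)},\ \rho\xi^{(1)}+\sqrt{1-\rho^2}\,\xi^{(2)})$ with standard normal innovations. Assumption 3.1 then holds, with $\sigma_z=1-\rho^2$. Define
$$u=(4\varrho L^2)^{1/3},\qquad\pi=u^2,\qquad\theta^2=u/L,\qquad\text{so that}\quad\frac{\pi\theta^2}{4L}=\varrho.\tag{A.11}$$
Take $c$ small enough that $u\le1/2$. Below, $C$ does not depend on $c$.

**Step 1: random trends.** Let $B_a=\{(a-1)L+1,\dots,aL\}$. Call $a$ a *site* if $\rho_j>0$ for some $j\in B_a$. Since $n\varrho^{1/\beta}\ge c^{1/\beta}L_*^4\ge L$, there are at most $Cn\varrho^{1/\beta}/L$ sites.

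Draw a set $\mathsf A$ of *active* sites, with mutual distances at least $3$, with probability proportional to $(\pi/(1-\pi))^{|\mathsf A|}$. Call a site *blocked* if another site within distance $2$ is active. Given the status of all sites outside one residue class modulo $3$, the unblocked sites in that class are independently active with probability $\pi$. Every site is thus active with probability at most $\pi$, and blocked with probability at most $4\pi$.

Each active site $a$ independently carries a pulse. Draw $\tau$ uniformly from $B_a$, an independent uniform sign $\varsigma$, and a vector $\zeta\in\{0,1\}^2$ whose law is given below. The pulse equals $\varsigma\theta\zeta$ at time $\tau$, equals $\varsigma\theta(1,1)$ on $(\tau,(a+1)L]$, and vanishes elsewhere. The trend is the sum of the pulses. Each pulse covers $B_{a+1}$ and is followed by zeros on $B_{a+2}$, so all segments have length at least $L$.

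A site is in one of two regimes.

- *Regime 0.* The noise on $B_a$ is uncorrelated, and $\mathbb P(\zeta\mid\tau,\varsigma)=\frac14\{1+(\rho_\tau/\varrho)(2\zeta_1-1)(2\zeta_2-1)\}$.
- *Regime 1.* The noise at $j\in B_a$ has correlation $\rho_j$, and $\zeta$ is uniform and independent of $(\tau,\varsigma)$.

The noise is independent of the trend, and is uncorrelated on blocks that are not sites. For $s=0,1,2,3$, let $\mathbb P_s$ be the law of the data when exactly the sites with $(a\bmod3)<s$ are in regime 1. Then $\mathbb P_0$ is a mixture over $\mathcal P(L,0)$, and $\mathbb P_3$ is a mixture over $\mathcal P(L,\rho)$.

To compare $\mathbb P_{s+1}$ with $\mathbb P_s$, condition on the activity and pulses of the sites $a\not\equiv s$. These have the same law under both measures. After subtracting those pulses, the stretches $B_a\cup B_{a+1}$ with $a\equiv s$ are independent. The remaining data are independent of them and have the same law under both measures.

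By convexity, $\mathrm{KL}(\mathbb P_{s+1}\|\mathbb P_s)$ is at most the expected sum of the Kullback–Leibler divergences on these stretches. A blocked site contributes $-\frac12\sum_{j\in B_a}\log(1-\rho_j^2)\le L\varrho^2$.

**Step 2: an unblocked site.** Let $\mathbb Q$ be the law of the noise on $B_a\cup B_{a+1}$ when $a$ is in regime 0. All norms in this step are taken under $\mathbb Q$. Let $\mathcal E_\mu$ be the likelihood ratio of a shift by $\mu$. The squared Mahalanobis length of a pulse, or of any part of one, is at most $4L\theta^2=4u$.

Let $p_0$ and $p_1$ be the densities of the two regimes with respect to $\mathbb Q$. Let $p_*$ be the density with uncorrelated noise on $B_a$ and uniform $\zeta$. We show that $p_0-p_*$ and $p_1-p_*$ are both close to
$$U(y)=\sum_{\tau\in B_a}\rho_\tau y_{\tau1}y_{\tau2}.$$

Summing over $\zeta$ and using (A.11) gives
$$p_0-p_*=\sum_{\tau\in B_a}\rho_\tau\Psi_\tau,\qquad\Psi_\tau=\frac1{2\theta^2}\sum_{\varsigma=\pm1}\mathcal E_{\varsigma\mu^\tau}\prod_{i=1}^2\big(e^{\varsigma\theta y_{\tau i}-\theta^2/2}-1\big).$$
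Here $\mu^\tau$ equals $\theta(1,1)$ on $(\tau,(a+1)L]$ and zero elsewhere. Let $M\le4u$ be its squared Mahalanobis length. Gaussian integration gives $\langle\Psi_\tau,y_{\tau1}y_{\tau2}\rangle=1$ and
$$\|\Psi_\tau\|_2^2=\frac1{2\theta^4}\sum_\pm(e^{\pm\theta^2}-1)^2e^{\pm M}=\Big(\frac{\sinh(\theta^2/2)}{\theta^2/2}\Big)^2\cosh(\theta^2+M)\le1+Cu^2.$$
Thus $\|\Psi_\tau-y_{\tau1}y_{\tau2}\|_2^2\le Cu^2$. This difference depends only on $(y_j)_{j\ge\tau}$ and has mean zero given $(y_j)_{j>\tau}$. The differences for distinct $\tau$ are therefore orthogonal, and
$$\|p_0-p_*-U\|_2\le C\sqrt L\,\varrho u.\tag{A.12}$$

Now let $\mathcal D$ be the likelihood ratio of correlated to uncorrelated noise on $B_a$. By Mehler's formula,
$$\mathcal D=\prod_{j\in B_a}\sum_{k\ge0}\rho_j^k\,\mathrm h_k(y_{j1})\mathrm h_k(y_{j2}),$$
where the $\mathrm h_k$ are the orthonormal Hermite polynomials. Orthogonality and Gaussian $(2,4)$-hypercontractivity give, respectively,
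$$\|\mathcal D-1-U\|_2^2=\prod_j(1-\rho_j^2)^{-1}-1-\sum_j\rho_j^2\le C(L\varrho^2)^2,$$
$$\|\mathcal D-1\|_4^2\le\prod_j(1-9\rho_j^2)^{-1}-1\le CL\varrho^2.$$
With $\mathbb E_\mu$ averaging over the pulse of regime 1,
$$p_1-p_*=(1-\pi)(\mathcal D-1)+\pi\,\mathbb E_\mu\big[(\mathcal D(\cdot-\mu)-1)\mathcal E_\mu\big].$$
A change of variables and the Cauchy–Schwarz inequality give
$$\|(\mathcal D(\cdot-\mu)-1)\mathcal E_\mu\|_2^2=\mathbb E_{\mathbb Q}\big[(\mathcal D-1)^2\mathcal E_\mu(\cdot+\mu)\big]\le e^{6u}\|\mathcal D-1\|_4^2.$$
Since $\sqrt L\varrho\le u$ and $\pi\le u$, it follows that
$$\|p_1-p_*-U\|_2\le C(L\varrho^2+\pi\sqrt L\varrho)\le C\sqrt L\,\varrho u.\tag{A.13}$$

Finally, $p_0\ge1-\pi\ge1/2$. By (A.12) and (A.13), the divergence at an unblocked site is at most
$$\int\frac{(p_1-p_0)^2}{p_0}\,d\mathbb Q\le CL\varrho^2u^2.$$

**Step 3: summation.** A site is blocked with probability at most $4u^2$, so its expected contribution is at most $CL\varrho^2u^2$. Hence
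$$\mathrm{KL}(\mathbb P_{s+1}\|\mathbb P_s)\le Cn\varrho^{2+1/\beta}(\varrho L^2)^{2/3}=Cc^{(8\beta+3)/(3\beta)}.$$
By Pinsker's inequality and the triangle inequality, the total variation distance between $\mathbb P_0$ and $\mathbb P_3$ is at most $\delta$ for small $c$. The testing bound follows. ∎

### A.4 Proof of Corollary 3.1

In (i), $\log D\asymp\log n$ and
$$H/\sqrt N\le3/\sqrt N+\sqrt N/L^2=O((\log n)^{-164\nu-1/2}).$$
So (3.2) holds. The width bound follows from Theorem 3.1 and $\hat q\le\sqrt{2\log(2D/\alpha)}$.

For (ii), apply Theorem 3.3 to the test that rejects when the band at $t=1/2$ excludes $0$. Its level is at most $\alpha$. Whenever it accepts, the band either misses $\varrho$ or has width at least $\varrho$. ∎

## Appendix B Proofs of auxiliary results

### B.1 Proof of Proposition A.1

Fix $z=(i,l,k)$ and drop it from the notation. Put $\Delta_j=W_j(X_j-\gamma(t_j))-e_j$. Steps 1–4 show that w.h.p., for every window $J$,
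$$\sum_{j\in J}(1-W_j)\le CNf,\qquad\|\Delta\|_J\le C\sqrt N\varepsilon.\tag{B.1}$$
The weights are Lipschitz functions of the data. By (A.2), replacing $\epsilon$ by $\epsilon^\circ$ changes each $W_j$ and each $W_jX_j$ by $O(D^{-7})$ w.h.p. In proving (B.1) we may therefore assume that the errors are $\epsilon^\circ$.

Write $x_j=\epsilon^\circ_{j,i}$ and $y_j=\epsilon^\circ_{j+k,l}$. Put $\bar x_j=h^{-1}\sum_{s=h+1}^{2h}x_{j-s}$ and $\bar y_j=h^{-1}\sum_{s=h+1}^{2h}y_{j+s}$. Wherever (2.1) applies,
$$X_j=(u_j+x_j-\bar x_j)(v_j+y_j-\bar y_j),$$
with deterministic trend terms $|u_j|,|v_j|\le Ch$. Since $k\ge0$ and $h\ge m$, (A.2) gives
$$|X_j|\le Ch^2,\qquad\mathbb EX_j=u_jv_j+\gamma(t_j)+O(m/n).\tag{B.2}$$

**Step 1: few products are discarded.** The segments contained in a window have total length $O(N)$ and total reciprocal length $O(H)$. By the Cauchy–Schwarz inequality, a window meets at most $C\sqrt{NH}$ segments of each component.

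Let $F$ be the deterministic set of those $j$ for which $[j-\bar\ell,j+\bar\ell]$ is not inside one segment of component $i$, or $[j+k-\bar\ell,j+k+\bar\ell]$ is not inside one segment of component $l$. It includes the boundary indices where we set $W_j=0$, and
$$|F\cap J|\le C(\bar\ell\sqrt{NH}+d)\le CNf.\tag{B.3}$$

By (A.4), w.h.p. the noise part of every contrast in (2.2) at scale $\ell$ is at most $C\Lambda^2/\sqrt\ell$. For $j\notin F$, the trend part is $O(\ell/n)$. Hence $Q_j\le1$ and $W_j=1$ for all $j\notin F$. This proves the first half of (B.1).

**Step 2: the surviving jumps are small.** If $[j-2h,j]$ lies in one segment of component $i$, then $|u_j|\le Ch/n$. Otherwise there is a segment boundary between $\tau$ and $\tau+1$ for some $j-2h\le\tau<j$. Let $\lambda_\tau$ be the minimum of $\bar\ell$ and the lengths of the two adjacent segments. We claim that, on the event of Step 1,
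$$W_ju_j^2\le Ch^3/\lambda_\tau.\tag{B.4}$$

If $\lambda_\tau<56h$, this follows from $|u_j|\le Ch$. Otherwise choose $\ell\in\mathcal L$ with $\lambda_\tau/4<\ell\le\lambda_\tau/2$. The set $\mathcal A_{j,k}\cap[j-\ell,j)$ lies below $j-3h$, and is therefore contained in the left segment. The interval $(j,j+\ell]$ is contained in the right segment. The trend part of $V_i(j,\ell)$ thus equals the jump at $\tau$ plus $O(\ell/n)$.

If $W_j>0$, then $|V_i(j,\ell)|\le2\Lambda^3/\sqrt\ell$, so the jump has size at most $C\Lambda^3/\sqrt\ell$. It is the only jump in $[j-2h,j]$. Hence $u_j^2\le C\Lambda^6/\lambda_\tau$, which proves (B.4).

Each $\tau$ is used by at most $2h$ indices $j$. Summing over the boundaries used by a window gives
$$\sum_\tau\lambda_\tau^{-1}\le C(H+\sqrt{NH}/\bar\ell)\le C\sqrt Nf.$$
The mirror-image argument around $j+k$ handles $v_j$. Therefore
$$\sum_{j\in J}W_j|u_jv_j|\le\frac12\sum_{j\in J}W_j(u_j^2+v_j^2)\le Ch^4\sqrt Nf.\tag{B.5}$$

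**Step 3: fluctuations on $F$.** Fix a residue class of $j$ modulo $28h$. The set $\mathcal A=\mathcal A_{j,k}$ is the same throughout the class. All the weights in the class are functions of the innovations indexed by $\bigcup_{s\in\mathcal A}(s-m,s]$.

The product $X_j$ is a function of the innovations indexed by
$$[j-3h,j+2h]\cup[j+k-3h,j+k+2h].$$
This set is disjoint from the preceding one, and it meets the corresponding sets of at most two other members of the class. So the class splits into three subclasses within which the variables $W_j(X_j-\mathbb EX_j)$ are independent and centred, conditionally on the innovations that determine the weights.

Apply (A.3) with $84h$ classes, and apply (A.4). W.h.p., for every interval $I$,
$$\Big|\sum_{j\in I\cap F}\{W_j(X_j-\mathbb EX_j)-e_j\}\Big|\le Ch^3|I\cap F|^{1/2}.\tag{B.6}$$
By (B.2), $\Delta_j$ differs from this summand by at most $W_j|u_jv_j|+Cm/n$.

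**Step 4: fluctuations off $F$.** On the event of Step 1, for $j\notin F$,
$$\Delta_j=-\bar x_jy_j-x_j\bar y_j+\bar x_j\bar y_j+O(h^2/n).$$
Summed over $I\setminus F$, each of the three products has the form $\sum_{s,s'}c_{ss'}x_sy_{s'}$. The coefficients are deterministic, lie in $[0,1/h]$, add up to $|I\setminus F|$, and vanish unless $s'-s>h$. In particular, $\sum c_{ss'}^2\le|I|/h$.

By (A.4), w.h.p. each inner sum $\sum_sc_{ss'}x_s$ is bounded by $C\Lambda^2(\sum_sc_{ss'}^2)^{1/2}$. Clip it at that level. The products of the clipped sums with $y_{s'}$ are martingale differences along each residue class of $s'$ modulo $m$. Thus (A.3) gives, w.h.p.,
$$\Big|\sum_{j\in I\setminus F}\Delta_j\Big|\le C\Lambda^4\sqrt{|I|/h}+Ch^2|I|/n.\tag{B.7}$$

Apply (B.6) and (B.7) to disjoint subintervals of $J$, and use (B.3) and (B.5). This gives
$$\|\Delta\|_J\le C\big(\Lambda^4\sqrt{N/h}+h^3\sqrt{Nf}+h^4\sqrt Nf+h^2\big)\le C\sqrt N\varepsilon,$$
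and completes the proof of (B.1).

**Step 5: filling in.** Return to the original data. On a bin $J$, let $\phi_j$ be the vector of powers $0,\dots,\beta_0$ of $(j-\min J)/|J|$. By (B.1), the matrix $|J|^{-1}\sum_JW_j\phi_j\phi_j^\top$ converges to a Hilbert matrix, so its inverse is bounded. By (A.4), (A.5) and (B.1),
$$\Big|\sum_{j\in J}\phi_jW_j(X_j-\gamma(t_j))\Big|=\Big|\sum_{j\in J}\phi_j(e_j+\Delta_j)\Big|\le C\Lambda^3\sqrt N.$$
On the bin, $\gamma$ is within $Cb^\beta$ of a polynomial of degree at most $\beta_0$, which the fit reproduces. Since $b^\beta=o(N^{-1/2})$, the first assertion follows.

Finally,
$$\tilde X_j-\gamma(t_j)-e_j=\Delta_j+(1-W_j)(\tilde\gamma_j-\gamma(t_j)).$$
Over a window, the absolute values of the last term add up to at most $C\sqrt Nf\Lambda^3\le C\sqrt N\varepsilon$. This proves the second assertion. ∎

### B.2 Proof of Proposition A.2

Let $\mathbf e_{z,j}(u)$ be $\mathbf e_{z,j}$ with all time arguments frozen at $u$. Put $\Xi_{z,j}=\mathbf a_z(u)^\top\mathbf e_{z,j}(u)$ and
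$$\Omega_{zy}(u)=\sum_{v\in\mathbb Z}\operatorname{Cov}(\Xi_{z,0},\Xi_{y,v}).$$
As a long-run covariance matrix, $\Omega(u)$ is positive semidefinite.

The long-run standard deviation is a seminorm, and it is bounded by the sum of the $\mathcal L^2$ dependence measures (Wu, 2005). Interpolation between $\mathcal L^2$ and $\mathcal L^8$ gives $\delta_4\le C\chi^{s/3}$ for both $G$ and $G^\circ$. A lag-$k$ product of either process therefore has $\mathcal L^2$ dependence measure at most $C(\chi^{|s|/3}+\chi^{|s+k|/3})$ at lag $s\in\mathbb Z$. This gives $\sigma_z(u)\le C$.

By (A.1) and the same interpolation, the dependence measure of the difference of the two products is also at most $CD^{-6}$. Summing the geometric mean of the two bounds gives $|\Omega_{zz}(u)^{1/2}-\sigma_z(u)|\le CD^{-3}$.

On the kernel support, (A1), (A4) and (A.1) give $\|\mathbf a_z(t)^\top\mathbf e_{z,j}-\Xi_{z,j}\|_2\le Cmb$. Also $\|\mathbf e_{z,j}\|_2\le C$. Splitting the sums into $O(m)$ classes of independent terms yields
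$$\Big\|S_z(t)-\sum_j\omega_{z,j}(t)\Xi_{z,j}\Big\|_2\le C\sqrt m\,\Big(mb+\sqrt{(d+m)/w}\Big)\le C\eta.\tag{B.8}$$

The covariance $\operatorname{Cov}(\Xi_{z,0},\Xi_{y,v})$ is bounded. It vanishes except at $O(m)$ values of $v$, all with $|v|\le d+m$. Since $K$ is Lipschitz,
$$\sum_j\omega_{z,j}(t)\omega_{y,j+v}(s)=\langle K_{z,t},K_{y,s}\rangle+O((1+|v|)/N).$$
The frozen sums therefore have covariance $\Omega_{zy}(u)\langle K_{z,t},K_{y,s}\rangle+O(m(d+m)/N)$. In particular their variances are bounded, and (B.8) completes the proof. ∎

## References

Bai, L. and Wu, W. (2023). Time-varying correlation network analysis of non-stationary multivariate time series with complex trends. arXiv:2302.05158, version of February 2023.

Chan, K. W. (2022). Optimal difference-based variance estimators in time series: a general framework. *Ann. Statist.* 50.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

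Cheng, M.-Y., Peng, L. and Wu, J.-S. (2007). Reducing variance in univariate smoothing. *Ann. Statist.* 35.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.

Cui, Y., Levine, M. and Zhou, Z. (2021). Estimation and inference of time-varying auto-covariance under complex trend: a difference-based approach. *Electron. J. Stat.* 15.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.

Hao, N., Niu, Y. S. and Xiao, H. (2023). Equivariant variance estimation for multiple change-point model. *Electron. J. Stat.* 17.

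Li, B., Bai, L. and Wu, W. (2025). Asymptotic uniform false discovery rate control for inference of time-varying correlations. arXiv:2512.10467.

Liu, Y., Song, F. and Feng, L. (2026). Difference-based high-dimensional long-run covariance matrix estimation for mean-shift time series. arXiv:2603.17226.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Tecuapetla-Gómez, I. and Munk, A. (2017). Autocovariance estimation in regression with a discontinuous signal and $m$-dependent errors: a difference-based approach. *Scand. J. Stat.* 44.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102.
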